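# Dynamic Regret of Gradient-based Adaptive Policy Selection: A Short Proof via Summed Sensitivities

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION AND BACKGROUND

A controller that uses machine-learned predictions must decide how far to trust them, and the right level of trust changes with their quality. Li et al. [6] tune such a trust parameter online in linear quadratic control. Lin et al. [7] treat this task as online policy selection and introduce *Gradient-based Adaptive Policy Selection (GAPS)*. Their main theorem, stated informally, gives GAPS a dynamic regret of $O(\sqrt{PT})$ over $T$ steps against parameter sequences of path length $P$. The assumptions and the analysis appear in the full version [8].

For convex losses without memory, this rate follows from a short argument of Zinkevich [13]. Reductions to losses with memory carry regret bounds over to linear control [1, 2, 5, 12]. GAPS is harder to analyze because it differentiates along the trajectory it actually visits. The dynamics may be nonlinear, contraction is only local, and convexity is assumed only for the cost of holding one parameter fixed. The analysis in [8] develops Lipschitz and smoothness estimates for multi-step dynamics and costs, compares the actual and ideal gradients lag by lag, and then studies gradient descent with biased gradients. This raises a question:

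*Can the regret bound be proved in the same generality without smoothness estimates for the individual multi-step maps?*

We show that it can. The proof consists of one lemma, which uses the chain rule and the mean value inequality, followed by Zinkevich's telescoping sum. Under the smoothness, contraction, stability and convexity assumptions of [8], with a step size tuned to $P$ and a logarithmic buffer, it gives regret $O(\sqrt{(1+P)T})$. The benchmark may be any sequence of path length at most $P$ that varies slowly or keeps the state in the region of contraction. We also verify the assumptions for learning-augmented Model Predictive Control (MPC) with bounded data, uniformly positive definite costs, uniform controllability and a long enough planning horizon. There the benchmark is restricted only by its path length.

## 2 PROBLEM SETTING

The system is $x_{t+1}=g_t(x_t,u_t)$, with input $u_t=\pi_t(x_t,\theta_t)$ and stage cost $f_t(x_t,u_t)$ for $0\le t<T$. These functions and $x_0$ are fixed in advance. Parameters lie in a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $D$. All norms are Euclidean or induced.

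For a sequence $\theta=(\theta_0,\dots,\theta_{T-1})$, let $g_{t|s}(x;\theta)$ be the state at time $t$ when the state at time $s$ is $x$. Let $c_t(\theta)$ be the stage cost at time $t$ on the trajectory from $x_0$. We write $\nabla_s c_t$ for its gradient in $\theta_s$, with the other entries held fixed. The *surrogate cost* of a single parameter $\vartheta\in\Theta$ is
$$F_t(\vartheta)=c_t(\vartheta,\dots,\vartheta).$$
Fix $\varepsilon\in(0,\infty]$. A sequence in $\Theta$ is *slow* if $\|\theta_t-\theta_{t-1}\|\le\varepsilon$ for all $t$, and $\mathcal S$ is the set of slow sequences. The *path length* of $\theta$ is $\sum_{t=1}^{T-1}\|\theta_t-\theta_{t-1}\|$.

**Assumption 1 (Contraction and stability).** There are $C\ge1$, $\rho\in(0,1)$ and radii $R_S,R_C$ with $R_C>R_S+C\|x_0\|$ such that, for all $\theta\in\mathcal S$, all $s\le t$, and all $x,x'$ in $\mathcal X=\{x:\|x\|\le R_C\}$,
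$$\|g_{t|s}(x;\theta)-g_{t|s}(x';\theta)\|\le C\rho^{t-s}\|x-x'\|,\qquad \|g_{t|s}(0;\theta)\|\le R_S.$$

**Assumption 2 (Smoothness).** The functions $g_t,f_t,\pi_t$ are differentiable. For some $L\ge1$ and every $t$, the Jacobian of
$$H_t(x,\vartheta)=\big(g_t(x,\pi_t(x,\vartheta)),\ f_t(x,\pi_t(x,\vartheta))\big)$$
has norm at most $L$ and is $L$-Lipschitz on $\mathcal X\times\Theta$.

**Assumption 3 (Convexity).** Every $F_t$ is convex on $\Theta$.

Assumption 1 is part of [8, Assumption 2.2]. Assumption 2 follows from [8, Assumption 2.1] by the chain rule. Assumption 3 is the convexity hypothesis of [8, Section 3.2].

The main example is learning-augmented MPC [6, 7], where $g_t(x,u)=A_tx+B_tu+w_t$, $f_t(x,u)=x^\top Q_tx+u^\top R_tu$ and $\Theta=[0,1]^k$. Given predictions $w_{t+j|t}$ and trust levels $\vartheta=(\lambda^{[0]},\dots,\lambda^{[k-1]})$, the input $\pi_t(x,\vartheta)$ is the entry $a_0$ of the solution to
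$$
\begin{aligned}
\min_{a_0,\dots,a_{k-1}}\ &\sum_{j=0}^{k-1}f_{t+j}(y_j,a_j)+y_k^\top\tilde Qy_k\\
\text{s.t. }\ &y_0=x,\quad y_{j+1}=A_{t+j}y_j+B_{t+j}a_j+\lambda^{[j]}w_{t+j|t}.
\end{aligned}\tag{1}
$$

## 3 APPROACH AND CONTRIBUTIONS

Algorithm 1 states GAPS in the form used in [8]. The buffer updates in [7] compute the same vector $G_t$ by the chain rule.

> **Algorithm 1** GAPS [7, 8]
>
> **Require:** step size $\eta>0$, buffer length $B\ge1$, initial parameter $\theta_0\in\Theta$.
>
> For $t=0,\dots,T-1$:
> 1. Apply $u_t=\pi_t(x_t,\theta_t)$.
> 2. Compute $G_t=\sum_{b=0}^{\min\{B-1,t\}}\nabla_{t-b}c_t(\theta)$, which depends only on $\theta_0,\dots,\theta_t$.
> 3. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta G_t)$.

Throughout, $\kappa=1/(1-\rho)$ and $M=L^2C/\rho$. Both are at least $1$.

**Theorem 3.1.** *Suppose Assumptions 1–3 hold, and let $\theta$ be the sequence produced by GAPS with $\eta\le\varepsilon/(M\kappa)$. For every slow sequence $\theta^*$ of path length at most $P$,*
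$$
\sum_{t=0}^{T-1}\big(c_t(\theta)-c_t(\theta^*)\big)\le\frac{D^2+2DP}{2\eta}+(2+4D)M^4\kappa^5\eta T+DM\kappa\rho^BT+M\kappa^2P.\tag{2}
$$
*In particular, let $P\le DT$, which loses no generality, and fix a positive constant $\alpha\le\varepsilon/(M\kappa\sqrt{1+D})$. If*
$$\eta=\alpha\sqrt{(1+P)/T}\qquad\text{and}\qquad B\ge\frac{\log T}{2\log(1/\rho)},$$
*then the regret is $O(\sqrt{(1+P)T})$, with a constant depending only on $M,\rho,D,\alpha$.*

For $P\ge1$ this is the $O(\sqrt{PT})$ bound of [7, Theorem 3.1], with the dependence of the step size on $P$ made explicit. Section 5 extends the rate to benchmarks that are not slow but whose states stay in $\mathcal X$. It also shows that some restriction on the benchmark is necessary, and that the constant in $\eta=O(1/\sqrt T)$ must depend on $P$.

For MPC, we take the data to be given for all $t\ge0$. Let $V_t^j(x)$ be the optimal value of (1) with horizon $j\ge0$ in place of $k$ and all trust levels zero.

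**Proposition 3.2.** *Suppose that $A_t,B_t,Q_t,R_t,w_t,w_{t+j|t}$ are uniformly bounded, that $Q_t,R_t,\tilde Q\succeq\mu I$ for some $\mu>0$, and that $V_t^j(x)\le\Lambda\|x\|^2$ for some $\Lambda>\mu$ and all $t,j,x$. Put $q=1-\mu/\Lambda$ and fix $k$ with $q^k<(1-q)^2$. Then the policy (1) satisfies Assumptions 1–3 with $\varepsilon=\infty$ and constants independent of $T$. Hence Theorem 3.1 applies to every benchmark of path length at most $P$.*

Uniform controllability supplies $\Lambda$: steer $x$ to the origin in a bounded number of steps with inputs of size $O(\|x\|)$, and then apply zero input.

We keep from [8] the plan of comparing GAPS with gradient descent on $F_t$. Two observations replace the multi-step estimates used there.

* **The set $\mathcal S$ is convex and contains the constant sequences.** We can therefore compare a slow sequence with a constant one along a straight segment. Every trajectory on this segment starts at $x_0$ and stays inside $\mathcal X$, so local contraction is as easy to use as global contraction.
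* **Only the sum over lags has to be compared.** The sum of the sensitivities to all past parameters obeys a one-step linear recursion. Subtracting two copies of it bounds the gradient error using only the smoothness of the one-step map $H_t$.

We also store the cost as a state coordinate, so that states and costs are handled by one computation. Finally, we apply the gradient descent inequality to $G_t$ itself, so no separate result on biased gradient descent is needed.

The sensitivity recursion is that of real-time recurrent learning [11], whose local convergence in stable systems is analyzed in [10]. Lin et al. [9] use it to design a memoryless variant of GAPS, for which they prove local regret bounds. Subtracting two such recursions is a familiar step in iterative differentiation [3]. Our contribution is to combine these devices with the convexity of $\mathcal S$ into a short and complete proof for the original buffered algorithm.

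## 4 PROOFS

### 4.1 Freezing the parameter

**Lemma 4.1.** *Suppose Assumptions 1 and 2 hold. For every $\theta\in\mathcal S$ and $0\le t<T$,*
$$\|\nabla_{t-b}c_t(\theta)\|\le M\rho^b\qquad(0\le b\le t),\tag{3}$$
$$|c_t(\theta)-F_t(\theta_t)|\le M\sum_{b=1}^t\rho^b\|\theta_t-\theta_{t-b}\|,\tag{4}$$
$$\Big\|\sum_{b=0}^t\nabla_{t-b}c_t(\theta)-\nabla F_t(\theta_t)\Big\|\le2M^3\kappa\sum_{b=1}^t(b+1)\rho^{b-1}\|\theta_t-\theta_{t-b}\|.\tag{5}$$

*Proof.* Put $z_0=(x_0,0)$ and $z_{s+1}=(x_{s+1},c_s)=H_s(x_s,\theta_s)$. Let $J_s$ and $N_s$ be the Jacobians of this step with respect to $z_s$ and $\theta_s$. The last column of $J_s$ is zero.

Along any slow sequence, Assumption 1 gives $\|x_s\|\le R_S+C\|x_0\|<R_C$. The states are thus interior to $\mathcal X$, where the contraction inequality bounds derivatives. For $i<s$, the product $J_s\cdots J_{i+1}$ is the derivative of $z_{i+1}\mapsto H_s(g_{s|i+1}(x_{i+1};\theta),\theta_s)$, so
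$$\|J_s\cdots J_{i+1}\|\le LC\rho^{s-i-1}=(M/L)\rho^{s-i}.\tag{6}$$
This also holds for the empty product, $i=s$. Therefore
$$\|\partial z_{s+1}/\partial\theta_i\|=\|J_s\cdots J_{i+1}N_i\|\le M\rho^{s-i}\quad\text{on all of }\mathcal S,\tag{7}$$
and the last row gives (3).

Fix $t$. Let $\bar\theta$ be the constant sequence with value $\theta_t$, and mark quantities along it with a bar. The segment from $\theta$ to $\bar\theta$ lies in $\mathcal S$. By (7) and the mean value inequality,
$$\|z_{s+1}-\bar z_{s+1}\|\le M\Delta_s,\qquad\Delta_s:=\sum_{i=0}^s\rho^{s-i}\|\theta_i-\theta_t\|,\tag{8}$$
where $\Delta_{-1}=0$. The last coordinate at $s=t$ gives (4).

Now let $Y_s=\sum_{i<s}\partial z_s/\partial\theta_i$. The last rows of $Y_{t+1}$ and $\bar Y_{t+1}$ are the two vectors compared in (5). The chain rule gives $Y_0=0$ and $Y_{s+1}=J_sY_s+N_s$, so
$$Y_{s+1}-\bar Y_{s+1}=J_s(Y_s-\bar Y_s)+r_s,\qquad r_s=(J_s-\bar J_s)\bar Y_s+(N_s-\bar N_s).$$
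By Assumption 2 and (8), both $\|J_s-\bar J_s\|$ and $\|N_s-\bar N_s\|$ are at most
$$L\big(M\Delta_{s-1}+\|\theta_s-\theta_t\|\big)\le LM\Delta_s/\rho.$$
By (7), $\|\bar Y_s\|\le M\kappa$, so $\|r_s\|\le2LM^2\kappa\Delta_s/\rho$. Unrolling the recursion and using (6),
$$\|Y_{t+1}-\bar Y_{t+1}\|\le\frac{2M^3\kappa}{\rho}\sum_{s=0}^t\rho^{t-s}\Delta_s=\frac{2M^3\kappa}{\rho}\sum_{b=0}^t(b+1)\rho^b\|\theta_t-\theta_{t-b}\|.$$
This proves (5). ∎

### 4.2 Proof of Theorem 3.1

*The iterates are slow.* Suppose $\theta_0,\dots,\theta_t$ is slow, and extend it by repeating $\theta_t$. Then (3) gives $\|G_t\|\le M\kappa$. Projection is nonexpansive, so $\|\theta_{t+1}-\theta_t\|\le\eta M\kappa\le\varepsilon$. By induction, $\theta\in\mathcal S$ and $\|\theta_t-\theta_{t-b}\|\le b\eta M\kappa$.

*Linearization.* Insert this bound in (4) and (5), using $\sum_b b\rho^b\le\kappa^2$ and $\sum_b b(b+1)\rho^{b-1}=2\kappa^3$. Bound the lags $b\ge B$ omitted from $G_t$ by (3). The result is
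$$|c_t(\theta)-F_t(\theta_t)|\le M^2\kappa^3\eta,\qquad\|G_t-\nabla F_t(\theta_t)\|\le4M^4\kappa^5\eta+M\kappa\rho^B.\tag{9}$$
Convexity gives $F_t(\theta_t)-F_t(\theta_t^*)\le\langle\nabla F_t(\theta_t),\theta_t-\theta_t^*\rangle$, and hence
$$c_t(\theta)-F_t(\theta_t^*)\le\langle G_t,\theta_t-\theta_t^*\rangle+(1+4D)M^4\kappa^5\eta+DM\kappa\rho^B.\tag{10}$$

*Telescoping, as in [13].* Nonexpansiveness of the projection gives
$$2\eta\langle G_t,\theta_t-\theta_t^*\rangle\le\|\theta_t-\theta_t^*\|^2-\|\theta_{t+1}-\theta_t^*\|^2+\eta^2M^2\kappa^2.$$
Since $\|\theta_t-\theta_t^*\|^2-\|\theta_t-\theta_{t-1}^*\|^2\le2D\|\theta_t^*-\theta_{t-1}^*\|$, summing yields
$$\sum_t\langle G_t,\theta_t-\theta_t^*\rangle\le\frac{D^2+2DP}{2\eta}+\frac{M^2\kappa^2\eta T}{2}.\tag{11}$$

*The benchmark.* The triangle inequality gives $\sum_{t\ge b}\|\theta_t^*-\theta_{t-b}^*\|\le bP$. Applying (4) to $\theta^*$, we get
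$$\sum_t|F_t(\theta_t^*)-c_t(\theta^*)|\le M\kappa^2P.\tag{12}$$

Summing (10) and using (11) and (12) proves (2).

For the tuned bound, $P\le DT$ gives $\eta\le\alpha\sqrt{1+D}\le\varepsilon/(M\kappa)$ and $P\le\sqrt{DPT}$. The choice of $B$ gives $\rho^BT\le\sqrt T$. Every term of (2) is therefore $O(\sqrt{(1+P)T})$. ∎

The shorter argument loses no powers of $\kappa$: the estimates (9) have the same orders as [8, Theorem 3.2]. Summing (10) and telescoping over a subinterval, with a constant benchmark, also recovers the adaptive regret bound of [8, Theorem 3.3] without its terms in $\eta^3T$ and $\rho^{2B}\eta T$.

### 4.3 Proof of Proposition 3.2

Eliminate the states from (1). The objective becomes a quadratic in the inputs with Hessian at least $2\mu I$. Its linear coefficient is a linear function of $(x,\vartheta)$ whose norm is bounded uniformly in $t$. Hence $\pi_t(x,\vartheta)=-K_tx+U_t\vartheta$ with $K_t,U_t$ uniformly bounded, and
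$$x_{t+1}=(A_t-B_tK_t)x_t+B_tU_t\theta_t+w_t.\tag{13}$$
States and inputs are affine in the sequence $\theta$, so $c_t$ is convex in $\theta$. This gives Assumption 3. The maps $H_t$ are polynomials of degree at most two with uniformly bounded coefficients, which gives Assumption 2 on any ball.

For Assumption 1 we use the standard value-function argument for long-horizon MPC (see [4]). We have $\mu\|x\|^2\le V_t^j(x)\le\Lambda\|x\|^2$. Let $y_0=x,y_1,\dots,y_k$ be the optimal plan in (1) with $\vartheta=0$, so that $y_1=(A_t-B_tK_t)x$. Its costs-to-go $W_j=V_{t+j}^{k-j}(y_j)$ satisfy
$$W_{j+1}\le W_j-\mu\|y_j\|^2\le qW_j,\qquad\mu\|y_k\|^2\le W_k\le q^kW_0.$$
From $y_1$, follow the rest of this plan and then take one optimal step. This shows that
$$V_{t+1}^k(y_1)\le W_1-W_k+V_{t+k}^1(y_k)\le W_1+\Lambda\|y_k\|^2\le\Big(q+\frac{q^k}{1-q}\Big)V_t^k(x).$$
The factor in parentheses is less than $1$; call it $\rho^2$. Any product of $n$ consecutive matrices $A_t-B_tK_t$ therefore has norm at most $C\rho^n$, where $C=\sqrt{\Lambda/\mu}$.

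By (13), contraction holds for all states and all parameter sequences. Stability holds with $R_S=C\kappa\sup_{t,\vartheta}\|B_tU_t\vartheta+w_t\|$. Any $R_C>R_S+C\|x_0\|$ completes Assumption 1. ∎

The conditions on $\Lambda$ and $k$ were used only to show that $A_t-B_tK_t$ is uniformly exponentially stable. Any other guarantee of that property can replace them.

## 5 REMARKS ON THE STATEMENT

The proofs above do not depend on this section.

**Jointly convex costs.** If $c_t$ is convex in the whole sequence, as it is for MPC, then (3) is the only part of Lemma 4.1 that is needed. For slow $\theta^*$,
$$
\begin{aligned}
c_t(\theta)-c_t(\theta^*)&\le\sum_{b=0}^t\langle\nabla_{t-b}c_t(\theta),\theta_{t-b}-\theta^*_{t-b}\rangle\\
&\le\langle G_t,\theta_t-\theta_t^*\rangle+DM\kappa\rho^B+M\sum_{b=1}^t\rho^b\big(\|\theta_t-\theta_{t-b}\|+\|\theta_t^*-\theta_{t-b}^*\|\big).
\end{aligned}
$$
The last term sums over $t$ to at most $M^2\kappa^3\eta T+M\kappa^2P$. Together with (11), this proves (2) with its second term reduced to $2M^2\kappa^3\eta T$.

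**Benchmarks that jump.** Let $\theta^*$ be any sequence of path length at most $P$ whose states stay in $\mathcal X$. Then (2) holds with the additional term $2LCR_C\kappa P/\varepsilon$, so the rate is unchanged.

Only (12) used the slowness of $\theta^*$. Cut $\theta^*$ into blocks at its steps longer than $\varepsilon$, of which there are at most $P/\varepsilon$. Extend each block $I$ by constants on both sides to a slow sequence $\theta^I$. On the first block, $c_t(\theta^*)=c_t(\theta^I)$. On a later block starting at time $\tau$, Assumptions 1 and 2 give
$$|c_t(\theta^*)-c_t(\theta^I)|\le2LCR_C\rho^{t-\tau}\qquad(t\in I).$$
These errors sum to at most the additional term. Now apply (12) to each $\theta^I$, noting that their path lengths sum to at most $P$.

**Some restriction on the benchmark is necessary.** Take $\Theta=[-1,1]$, $\varepsilon=1$ and $u_t=\theta_t$. Let the state $(\xi,\zeta)$ start at the origin, with stage cost $(\zeta_t-20)^2$ and dynamics
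$$\xi_{t+1}=u_t,\qquad\zeta_{t+1}=(\zeta_t+10)\,\phi(u_t-\xi_t)+20\,\psi(\zeta_t).$$
Here $\phi,\psi:\mathbb R\to[0,1]$ are smooth, with $\phi=0$ on $[-1,1]$, $\phi(\pm2)=1$, $\psi=0$ on $[-12,12]$ and $\psi(20)=1$.

Under a slow sequence, all trajectories from the ball of radius $2$ merge after two steps, and the trajectory from the origin has $\zeta\equiv0$. Assumptions 1–3 thus hold with $R_S=1$ and $R_C=2$. Every slow sequence, including that of GAPS, pays $400$ per step. The benchmark $(1,-1,1,1,1,\dots)$ has path length $4$, leaves $\mathcal X$, and pays nothing from time $3$ on. The regret against it is linear in $T$.

**The step size must grow with $P$.** Take $x_t\equiv0$, $u_t=\theta_t\in[0,1]$ and $f_t=(u_t-\theta_t^*)^2$, where $\theta^*$ switches between $0$ and $1$ at $P=\lfloor T^{1/4}\rfloor$ evenly spaced times. Suppose $\eta\le\beta/\sqrt T$ for a fixed $\beta$. At each switch, $\theta_t$ is at distance at least $1/2$ from the old target or from the new one. It moves by at most $2\eta$ per step, so it pays at least $1/16$ on each of $\Omega(\sqrt T)$ steps on one side of the switch. These windows are disjoint for large $T$. The regret is therefore $\Omega(P\sqrt T)$, which is not $O(\sqrt{PT})$.

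## REFERENCES

[1] Naman Agarwal, Brian Bullins, Elad Hazan, Sham Kakade, and Karan Singh. 2019. Online control with adversarial disturbances. In *International Conference on Machine Learning*. PMLR, 111–119.

[2] Oren Anava, Elad Hazan, and Shie Mannor. 2015. Online learning for adversaries with memory: Price of past mistakes. *Advances in Neural Information Processing Systems* 28.

[3] Riccardo Grazzi, Luca Franceschi, Massimiliano Pontil, and Saverio Salzo. 2020. On the iteration complexity of hypergradient computation. In *International Conference on Machine Learning*. PMLR.

[4] Gene Grimm, Michael J. Messina, Sezai E. Tuna, and Andrew R. Teel. 2005. Model predictive control: For want of a local control Lyapunov function, all is not lost. *IEEE Transactions on Automatic Control* 50, 5, 546–558.

[5] Raunak Kumar, Sarah Dean, and Robert Kleinberg. 2023. Online convex optimization with unbounded memory. *Advances in Neural Information Processing Systems* 36.

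[6] Tongxin Li, Ruixiao Yang, Guannan Qu, Guanya Shi, Chenkai Yu, Adam Wierman, and Steven Low. 2022. Robustness and consistency in linear quadratic control with untrusted predictions. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 6, 1, 1–35.

[7] Yiheng Lin, James A. Preiss, Emile Anand, Yingying Li, Yisong Yue, and Adam Wierman. 2023. Learning-augmented control via online adaptive policy selection: No regret via contractive perturbations. Extended abstract. ACM, Orlando, FL, USA, 2 pages.

[8] Yiheng Lin, James A. Preiss, Emile Anand, Yingying Li, Yisong Yue, and Adam Wierman. 2023. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. *Advances in Neural Information Processing Systems* 36. Numbering follows arXiv:2210.12320, whose Appendix E treats dynamic regret.

[9] Yiheng Lin, James A. Preiss, Fengze Xie, Emile Anand, Soon-Jo Chung, Yisong Yue, and Adam Wierman. 2024. Online policy optimization in unknown nonlinear systems. arXiv:2404.13009.

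[10] Pierre-Yves Massé and Yann Ollivier. 2020. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645.

[11] Ronald J. Williams and David Zipser. 1989. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation* 1, 2, 270–280.

[12] Peng Zhao, Yu-Hu Yan, Yu-Xiang Wang, and Zhi-Hua Zhou. 2021. Non-stationary online learning with memory and non-stochastic control. arXiv:2102.03758.

[13] Martin Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*. 928–936.
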